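# Stateless Distributed Algorithms for Positive Linear Programs with Implicit Rows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Awerbuch and Khandekar gave stateless distributed algorithms for the packing LP $\max\{\mathbb 1\cdot x \mid Ax\le \mathbb 1,\ x\ge 0\}$ and its covering dual. They converge in $\tilde O(\epsilon^{-5}\ln^4(mnW))$ rounds on an $m\times n$ matrix of width $W$. Those authors asked whether similar algorithms exist for implicitly given LPs and for semidefinite programs.

We remove the number of rows from their bounds. Let the rows of $A$ be grouped into blocks, each of which may be exponentially large or infinite. Suppose that a block meets at most $\Delta$ columns, a column meets at most $D$ blocks, and every non-zero column maximum within a block lies in $[1,W]$. The agents know these three bounds and act in synchronous rounds. From any feasible start, our stateless algorithms stay feasible and become permanently $(1+\epsilon)$-approximate.

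- For covering, one agent controls all variables of a block. Convergence takes $O(\epsilon^{-3}\ln^4(\gamma\Delta DW/\epsilon))$ rounds, where $\gamma$ is the initial approximation ratio.
- For packing, each block of constraints reports a memoryless summary of its load. Convergence takes $O(\epsilon^{-2}\ln^2(\Delta DW/\epsilon))$ rounds.

Single-row blocks give the original model. For packing SDPs and their duals, the bounds are independent of the matrix dimension. We also show that the columns cannot be treated in this way. If blocks of columns are held by agents who send $\mathrm{poly}(m)$ bits per round, any constant-factor approximation needs $\Omega(\sqrt m/\ln m)$ rounds, even with memory and randomness.

## 1. INTRODUCTION

A distributed algorithm is *stateless* if each agent chooses its next move from its current variables and its current local feedback alone. Awerbuch and Khandekar [5] showed that such agents can solve positive linear programs in a number of rounds that is polylogarithmic in the dimensions of the matrix.

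For many programs this guarantee is weak, because the matrix is never written down. A configuration LP has a variable for every set of tasks that a machine can serve together. A semidefinite constraint stands for infinitely many linear ones. Both kinds of program appear among the open questions of [5]. We show that stateless agents converge quickly when the rows of the matrix are implicit, and that no algorithm with polynomial-size messages does so in general when the columns are implicit.

### 1.1 The model

For a non-negative matrix $A$ with rows $A_i$ and $n$ columns, we consider

$$\max\{\mathbb 1\cdot x \mid Ax\le \mathbb 1,\ x\ge 0\}, \tag{1}$$

$$\min\{\mathbb 1\cdot y \mid A^\top y\ge \mathbb 1,\ y\ge 0\}. \tag{2}$$

General positive objectives and right-hand sides reduce to this form by scaling rows and columns.

**Blocks.** The row indices are partitioned into blocks $B_1,\dots,B_K$. A block may be infinite, provided its set of rows is compact. The vector $y$ always has finite support. Put $a_{kj}=\max_{i\in B_k}A_{ij}$. Block $k$ and column $j$ are *neighbors*, written $k\sim j$, if $a_{kj}>0$.

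**Distributed covering.** Agent $k$ knows the rows in $B_k$ and controls all $y_i$ with $i\in B_k$. Its only feedback is the total coverage $L_j=(A^\top y)_j$ of each neighbor $j$. This is the feedback of [5], with one agent per block instead of one per variable.

**Distributed packing.** Agent $j$ controls $x_j$. It cannot read infinitely many constraint values, so each neighboring block $k$ reports two numbers to it: a load $f_k$ and a coefficient $r_{kj}$. Both are fixed functions of the block's rows and the current values of its neighbors. For a single row $i$ they are exactly $A_ix$ and $A_{ij}$, the information available in [5].

**Stateless algorithms.** In one round, all agents read their feedback and update simultaneously. Only the LP variables survive from one round to the next. There is no round counter, running average or prescribed initial point. As in the theorems of [5], we count synchronous rounds from a feasible start and do not charge for local computation. We make no claim about asynchronous executions, which [5] discusses informally. Allen-Zhu and Orecchia [1] call this synchronous notion *semi-stateless*.

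### 1.2 Existing work

| Problem | Stateless | Implicit rows | Rounds |
|---|---|---|---|
| packing/covering [5] | yes | no | $\tilde O(\epsilon^{-5}\ln^4(mnW))$ |
| packing/covering [1, 10] | packing [1] | no | $O(\epsilon^{-2}\ln^2(mnW/\epsilon))$ |
| packing/covering, parallel [9] | no | no | $O(\epsilon^{-1}\ln^2(mn/\epsilon))$ |
| packing [this paper] | yes | yes | $O(\epsilon^{-2}\ln^2(\Delta DW/\epsilon))$ |
| covering [this paper] | yes | yes | $O(\epsilon^{-3}\ln^4(\Delta DW/\epsilon))$ |

**Figure 1: Round bounds for $(1+\epsilon)$-approximation. The stateless covering bounds are shown for a polynomially bounded start. One may always take $\Delta= n$ and $D= K$, whatever the number $m$ of rows.**

**Stateful algorithms.** For explicit LPs, the line of work begun by Luby and Nisan [13] reached $\tilde O(\epsilon^{-2})$ distributed rounds [1, 10]. Recently it reached $\tilde O(\epsilon^{-1})$ parallel iterations; see Diakonikolas and Kornowski [9] and the concurrent work cited there. These bounds grow with $\ln m$, which can be polynomial in the size of an implicit instance.

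Decomposition methods such as [15, 11, 8] handle implicit blocks. They visit the blocks one after another, or use a number of price updates that is polynomial in the width or in the number of coupling constraints. The distributed flow algorithms of [4, 6] take time linear in the path length. With memory and unbounded messages, one can instead collect whole subprograms and solve them locally [12].

**Stateless algorithms.** The method of [5] was extended to $\alpha$-fair packing in [14], with the same $\epsilon^{-5}$ dependence. The packing iteration of [1] can be made stateless in our sense, and [10] observes that minor changes improve its stated $\epsilon^{-3}$ to $\epsilon^{-2}$. So the new feature of our packing theorem is its independence of the number of rows, and not the exponent of $\epsilon$.

The covering solutions of [1, 10] are averages over the history of the execution. We know of no published stateless covering bound better than that of [5], even for explicit LPs.

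## 2. OUR RESULTS AND TECHNIQUES

**Normal form.** We assume that:

- $a_{kj}\in\{0\}\cup[1,W]$ for all $k$ and $j$;
- each block has between $1$ and $\Delta$ neighbors, and each column has between $1$ and $D$;
- $W$, $\Delta$, $D$ and the accuracy $\epsilon\in(0,1/20]$ are known to all.

For single-row blocks the first condition is the normalization of [5]. In larger blocks, individual entries may be arbitrarily small.

Let $\mathrm{OPT}$ be the optimum of the program under discussion; it is attained by compactness. The vector $\mathbb 1/(\Delta W)$ is feasible for (1), so by weak duality both programs satisfy

$$n\le \Delta W\cdot \mathrm{OPT}. \tag{3}$$

**Main results.** The algorithms are given in Figures 2 and 3.

> Start from any feasible $x$. In every round, each agent $j$ does the following.
>
> 1. Read the reports $f_k$ and $r_{kj}$ of the blocks $k\sim j$.
> 2. Set $y_k=\exp[\mu(f_k-1+3\epsilon)]$, $\ q_j=\sum_{k\sim j}r_{kj}y_k$ and $g_j=\max\{1-q_j,-1\}$.
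> 3. Update $x_j\leftarrow\max\{0,\ (x_j+\delta)e^{\eta g_j}-\delta\}$.

**Figure 2: The packing algorithm. The reports and the parameters $\mu,\eta,\delta$ are defined in Section 3.**

**THEOREM 2.1.** *Assume the normal form and synchronous rounds. From any feasible start, the algorithm in Figure 2 keeps $x$ feasible for (1). It satisfies $\mathbb 1\cdot x\ge(1-11\epsilon)\mathrm{OPT}$ in every round after the first*

$$O\!\left(\frac1{\epsilon^{2}}\ln^2\frac{\Delta DW}{\epsilon}\right).$$

> Start from any feasible $y$. In every round, each agent $k$ does the following.
>
> 1. For $j\sim k$, set $x_j=\left(\frac{1+\epsilon}{L_j}\right)^{\mu+1}$ and $w_{kj}=\frac1D+\sum_{i\in B_k}A_{ij}y_i$.
> 2. Set $u_i=0$ for $i\in B_k$. As $u$ changes, maintain
> $$b_{kj}=\sum_{i\in B_k}A_{ij}u_i,\qquad \pi_{kj}=x_j\left(1+\frac{2b_{kj}}{w_{kj}}\right)^{-(\mu+1)}.$$
> 3. While some $i\in B_k$ has $A_i\pi_k>1+\epsilon$, raise $u_i$ until $A_i\pi_k=1$.
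> 4. Update $y_i\leftarrow e^{-\beta}(y_i+u_i)$ for all $i\in B_k$.

**Figure 3: The covering algorithm. The parameters $\mu,\beta$ are defined in Section 4.**

**THEOREM 2.2.** *Assume the normal form and synchronous rounds. From any feasible start of cost $\gamma\cdot\mathrm{OPT}$, the algorithm in Figure 3 keeps $y$ feasible for (2). It satisfies $\mathbb 1\cdot y\le(1+16\epsilon)\mathrm{OPT}$ in every round after the first*

$$O\!\left(\frac1{\epsilon^{3}}\cdot\ln^2\frac{\Delta W}{\epsilon}\cdot\ln(2D)\cdot\ln\frac{\gamma\Delta W}{\epsilon}\right).$$

*In each round, agent $k$ makes $O(\frac\Delta\epsilon\ln\frac{\Delta W}\epsilon)$ calls to an oracle that maximizes $A_i\pi$ over $i\in B_k$.*

For single-row blocks, these theorems lower the $\epsilon^{-5}$ of [5] to $\epsilon^{-2}$ and $\epsilon^{-3}$. They also guarantee all later rounds, whereas [5] bounds the number of bad rounds. Both proofs tolerate feedback errors of order $\epsilon/\mu$, so neither algorithm depends on exact readings.

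*Semidefinite programs.* Let $M_{kj}\succeq0$ be matrices whose spectral norms $a_{kj}$ satisfy the normal form. Let block $k$ consist of the rows $(v^\top M_{kj}v)_j$ over all unit vectors $v$. Then (1) and (2) become

$$\max\Big\{\mathbb 1\cdot x \;\Big|\; \sum_jx_jM_{kj}\preceq I\ \ \forall k,\ x\ge0\Big\},$$

$$\min\Big\{\sum_k\operatorname{Tr}Y_k \;\Big|\; \sum_k\operatorname{Tr}(M_{kj}Y_k)\ge1\ \ \forall j,\ Y_k\succeq 0\Big\}.$$

The two theorems apply, and the matrix dimensions do not enter the round bounds.

*Implicit columns.* Now let the columns of a matrix with $m$ rows be divided among $K$ players. In each round of a *blackboard protocol*, all players simultaneously publish a message. They have unlimited memory, computation and randomness. For (1), each player outputs its own variables. For (2), the output is determined by the blackboard. This model includes any stateless algorithm whose feedback is computed from contributions of $\mathrm{poly}(m)$ bits per player.

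**THEOREM 2.3.** *Fix $\alpha\ge1$ and an integer $c\ge 1$. For infinitely many $m$ there is a family of $0/1$ matrices with $m$ rows and $2^{\Theta(\sqrt m)}$ columns, divided among $\Theta(\sqrt m)$ players, with the following property. Any blackboard protocol with $m^c$-bit messages that finds a feasible $\alpha$-approximate solution of (1), or of (2), with probability at least $2/3$ needs $\Omega(\sqrt m/\ln m)$ rounds.*

**Intuition for packing.** The factor $\ln m$ in earlier bounds comes from smoothing a maximum of $m$ linear forms by a sum of exponentials. We smooth a block in the space of its columns instead, by raising each coefficient to a power slightly below one. The loss is then governed by $\Delta$. The resulting function responds to small multiplicative changes of $x$ almost as a single row would.

This construction is an instance of Calderón's interpolation of lattice norms [7], and we prove the properties we need directly. We then use the potential of [5], together with the truncated gradient step of [1] and its combination of gradient and mirror descent analyses.

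**Intuition for covering.** An agent cannot keep a small positive value on each of its variables. It instead lets its whole solution decay slowly and buys new rows whenever they are worth their cost. It discounts the price of constraint $j$ according to how fast *its own contribution* $w_{kj}$ to that constraint is growing. This makes simultaneous purchases safe.

The discount might hide a good row from the agent. However, a large discount means that $w_{kj}$ grows geometrically, and this cannot go on for long because the decay is slow. The proof therefore tracks $\ln w_{kj}$, weighted by the current prices, and never tracks individual variables. Price-weighted entropies of a similar kind appear in Sherman's regularizer [16].

**Organization.** Sections 3, 4 and 5 prove the three theorems, each with its own local notation. A superscript $+$ denotes a value after one round. Section 6 lists open questions.

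## 3. PROOF OF THEOREM 2.1

Set

$$N=\frac{\Delta DW}{\epsilon},\qquad \mu=\frac{\ln N}{\epsilon},\qquad \eta=\frac1{12\mu},\qquad \delta=\frac{\epsilon}{\Delta W},\qquad \kappa=\frac\epsilon\Delta .$$

Vectors attached to block $k$ are indexed by its neighbors. Let $P_k$ be the convex hull of its rows, and let $\lambda_k(x)=\max_{p\in P_k}p\cdot x$. A vector $x\ge 0$ is feasible exactly when $\lambda_k(x)\le1$ for all $k$.

Put $a_k=(a_{kj})_j$ and $Q_k=(1-\kappa)P_k+\kappa a_k$. For a positive vector $w$, define

$$h_k(w)=\max_{p\in Q_k}\ \sum_{j\sim k}w_j\,p_j^{\,1-1/\mu}a_{kj}^{\,1/\mu}. \tag{4}$$

The maximizer $p$ is unique by strict concavity. At the point $x$, block $k$ takes $w=x+\delta\mathbb 1$ and reports

$$r_{kj}=p_j^{\,1-1/\mu}a_{kj}^{\,1/\mu},\qquad f_k=h_k(w)-\delta\,a_k\cdot\mathbb 1 .$$

If $B_k=\{i\}$, then $Q_k=\{A_i\}$, so $r_{kj}=A_{ij}$ and $f_k=A_ix$.

We analyze a slightly more permissive rule. Write $\bar g_j=\max\{1-q_j,-1\}$, and allow any $g_j$ such that

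$$g_j \text{ lies between } 0 \text{ and } \bar g_j,\qquad |g_j-\bar g_j|\le\epsilon. \tag{5}$$

An agent that knows $q_j$ up to a factor $1\pm\epsilon/5$ knows $\bar g_j$ up to $\pm\epsilon/2$. It meets (5) by moving its estimate $\epsilon/2$ toward zero, stopping at zero.

In terms of $w$, the update is $w_j^+=\max\{\delta,w_je^{\eta g_j}\}$. Hence $v_j=\ln(w_j^+/w_j)$ lies between $0$ and $\eta g_j$.

### 3.1 Preliminaries

**LEMMA 3.1 (SMOOTHING).** *Let $w,w'$ be positive vectors, and let $r_k=(r_{kj})_j$ be computed at $w$. Then:*

*(a) $\lambda_k(w)\le h_k(w)\le e^{2\epsilon}\lambda_k(w)$.*

*(b) $r_{kj}\ge\kappa$ for $j\sim k$. Also $h_k(w)=r_k\cdot w$ and $h_k(w')\ge r_k\cdot w'$.*

*(c) $h_k(w')\le h_k(w)+\frac1\mu\sum_{j}r_{kj}w_j\big((w'_j/w_j)^\mu-1\big)$.*

PROOF. Every $p\in Q_k$ satisfies $\kappa\le p_j\le a_{kj}$, so $p_j^{1-1/\mu}a_{kj}^{1/\mu}\ge p_j$. Every point of $P_k$ is dominated by a point of $Q_k$. Together with definition (4), these facts give (b) and the first inequality of (a).

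Since $a_{kj}w_j\le\lambda_k(w)$ for each $j$, we have $a_k\cdot w\le\Delta\lambda_k(w)$. Hence $p\cdot w\le(1+\epsilon)\lambda_k(w)$ for $p\in Q_k$. By Hölder's inequality, the sum in (4) is at most

$$(p\cdot w)^{1-1/\mu}(a_k\cdot w)^{1/\mu}\le(1+\epsilon)\Delta^{1/\mu}\lambda_k(w)\le e^{2\epsilon}\lambda_k(w).$$

For (c), let $p$ and $p'$ be the maximizers at $w$ and $w'$. First-order optimality of $p$ in the direction $p'-p$ gives

$$\sum_jr_{kj}w_j\frac{p_j'}{p_j}\le\sum_jr_{kj}w_j=h_k(w).$$

The weighted arithmetic-geometric mean inequality gives

$$h_k(w')=\sum_jr_{kj}w_j\,\frac{w_j'}{w_j}\Big(\frac{p_j'}{p_j}\Big)^{1-1/\mu}\le\sum_jr_{kj}w_j\Big[\frac1\mu\Big(\frac{w_j'}{w_j}\Big)^{\mu}+\Big(1-\frac1\mu\Big)\frac{p_j'}{p_j}\Big].$$

Combining the two displays proves (c). $\square$

Note that $\delta\,a_k\cdot\mathbb 1\le\epsilon$. So for $w=x+\delta\mathbb 1$ we have $\lambda_k(w)\le\lambda_k(x)+\epsilon$, and

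$$\lambda_k(x)-\epsilon\ \le\ f_k\ \le\ h_k(w)\ \le\ e^{2\epsilon}(\lambda_k(x)+\epsilon). \tag{6}$$

In particular, $h_k(w)\le1+4\epsilon\le1.2$ when $x$ is feasible.

**LEMMA 3.2.** *If $x$ is feasible, then so is $x^+$.*

PROOF. Fix a block $k$. If $\lambda_k(x)\ge1-\epsilon$, then (6) gives $y_k\ge e^{\mu\epsilon}=N\ge1/\kappa$. By Lemma 3.1(b), $q_j\ge1$ for every $j\sim k$, so none of these variables increases.

Otherwise $\lambda_k(w)\le1$, and

$$\lambda_k(x^+)\le\lambda_k(x)+(e^\eta-1)\lambda_k(w)\le1-\epsilon+2\eta\le1.\qquad\square$$

### 3.2 The potential

Define

$$\Phi(x)=\mathbb 1\cdot x-\frac1\mu\sum_ky_k(x),\qquad d_j=w_j(1-q_j)v_j .$$

By (5), $d_j\ge0$.

**LEMMA 3.3 (POTENTIAL INCREASE).** *In every round, $\Phi(x^+)-\Phi(x)\ge\frac12\sum_jd_j$.*

PROOF. Put $t_j=\mu v_j$. Then $|t_j|\le1/12$, so $|e^{t_j}-1|\le1.1|t_j|$. Lemma 3.1(c) gives $y_k^+\le y_ke^{U_k}$, where

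$$U_k=\sum_jr_{kj}w_j(e^{t_j}-1).$$

Since $\sum_jr_{kj}w_j\le1.2$, we have $|U_k|\le1$. The Cauchy-Schwarz inequality gives $U_k^2\le2\sum_jr_{kj}w_jt_j^2$. We apply $e^s-1\le s+s^2$, valid for $|s|\le1$, first to $U_k$ and then to each $t_j$:

$$y_k^+-y_k\le y_k\sum_jr_{kj}w_j(t_j+3t_j^2).$$

Also $x_j^+-x_j=w_j(e^{v_j}-1)\ge w_jv_j$. Summing over blocks and columns,

$$\Phi(x^+)-\Phi(x)\ge\sum_j\big(d_j-3\mu\,q_jw_jv_j^2\big).$$

We have $q_j|\bar g_j|\le2|1-q_j|$ both when $q_j\le2$ and when $q_j>2$. Since $|v_j|\le\eta|\bar g_j|$, it follows that $3\mu q_jw_jv_j^2\le6\mu\eta\, d_j=d_j/2$. $\square$

### 3.3 Convergence of the dynamics

Let $x^*$ be optimal for (1). Put $\hat x=(1-7\epsilon)x^*$ and $\hat w=\hat x+\delta\mathbb 1$. By (6),

$$f_k(\hat x)\le e^{2\epsilon}(1-6\epsilon)\le1-4\epsilon,$$

so $y_k(\hat x)\le1/N$. By (3), $K\le nD\le\epsilon N\cdot\mathrm{OPT}$ and $n\delta\le\epsilon\,\mathrm{OPT}$. Therefore

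$$\Phi(\hat x)\ge(1-8\epsilon)\mathrm{OPT},\qquad \mathbb 1\cdot\hat w\le\mathrm{OPT}. \tag{7}$$

Let $x(t)$ be the solution after $t$ rounds, and define

$$G(t)=\Phi(\hat x)-\Phi(x(t))-2\epsilon\,\mathrm{OPT}.$$

By Lemma 3.3, $G$ is non-increasing.

**LEMMA 3.4.** *For all $s\ge0$ and $T\ge1$ with $G(s+T)\ge0$,*

$$\eta T\cdot G(s+T)\le2\ln N\cdot\mathrm{OPT}+6\,G(s).$$

PROOF. Consider one round. Lemma 3.1(b) and $e^z\ge1+z$ give $y_k(\hat x)\ge y_k(x)\,(1+\mu\,r_k\cdot(\hat x-x))$. Hence

$$\Phi(\hat x)-\Phi(x)\le\sum_j(1-q_j)(\hat x_j-x_j).$$

Fix $j$ and drop the subscript. Call the update *clipped* if $we^{\eta g}<\delta$. Split the $j$th term as

$$(1-q-\bar g)(\hat x-x)+(\bar g-g)(\hat x-x)+g(\hat w-w^+)+g(w^+-w).$$

*First term.* It vanishes unless $q>2$. In that case it is at most $(q-1)x$, and $g\le-1/2$. An unclipped update then has $w|v|\ge\eta x/2$. A clipped one has $w|v|=w\ln(w/\delta)\ge w-\delta=x$. So the term is at most $2d/\eta$.

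*Second term.* By (5), it is at most $\epsilon(\hat x+x)$.

*Third term.* We have $\eta g(\hat w-w^+)\le v(\hat w-w^+)$. This is an equality for an unclipped update, while a clipped update has $v>\eta g$ and $\hat w\ge\delta=w^+$. Since $w^+v\ge w^+-w$, the term is at most $(\hat wv-(x^+-x))/\eta$.

*Fourth term.* It is at most $|1-q|\cdot2w|v|=2d\le d/\eta$.

Summing over $j$ and applying Lemma 3.3, we obtain for round $t$

$$\eta\,G(t)\le\sum_j\hat w_j\ln\frac{w_j(t+1)}{w_j(t)}-\mathbb 1\cdot\big(x(t+1)-x(t)\big)+6\big(G(t)-G(t+1)\big).$$

Sum this over $s\le t<s+T$. The left side is at least $\eta T\,G(s+T)$, and the right side telescopes. Feasibility gives $\delta\le w_j\le2$ and $\mathbb 1\cdot x\le\mathrm{OPT}$. By (7), the right side is therefore at most $(\ln(2/\delta)+1)\mathrm{OPT}+6G(s)$. Finally, $\ln(2/\delta)+1\le2\ln N$. $\square$

PROOF OF THEOREM 2.1. Feasibility is Lemma 3.2. By (6), initially $y_k\le e^{7\mu\epsilon}=N^7$. So $G(0)\le\mathrm{OPT}+KN^7\le N^8\,\mathrm{OPT}$.

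While $G\ge\ln N\cdot\mathrm{OPT}$, Lemma 3.4 shows that $\lceil16/\eta\rceil$ rounds at least halve $G$. Thus $G\le\ln N\cdot\mathrm{OPT}$ after $O(\eta^{-1}\ln N)$ rounds. By the same lemma, $G\le\epsilon\,\mathrm{OPT}$ after $\lceil8\ln N/(\eta\epsilon)\rceil$ further rounds. From then on,

$$\mathbb 1\cdot x\ge\Phi(x)\ge\Phi(\hat x)-3\epsilon\,\mathrm{OPT}\ge(1-11\epsilon)\mathrm{OPT}.$$

The total number of rounds is $O(\epsilon^{-2}\ln^2N)$. $\square$

## 4. PROOF OF THEOREM 2.2

Set

$$\theta=1+\epsilon,\qquad\mu=\frac2\epsilon\ln\frac{\Delta W}\epsilon,\qquad\nu=2(\mu+1),\qquad\Lambda=\ln(9D),\qquad\beta=\frac{\epsilon}{2\nu^2\Lambda}.$$

Then $\mu>100$, $\ 1+1/\mu\le\theta$ and $e^{\mu\beta}\le\theta$. Also $\Delta W/\epsilon\le\theta^\mu\le(\Delta W/\epsilon)^2$, so (3) gives

$$n\,\theta^{-\mu}\le\epsilon\,\mathrm{OPT}. \tag{8}$$

Let $z_{kj}=\sum_{i\in B_k}A_{ij}y_i$, so that $L_j=\sum_kz_{kj}$ and $w_{kj}=z_{kj}+1/D$. Sums over pairs $(k,j)$ range over neighbors. Unless we are inside the loop, $u$, $b_{kj}$ and $\pi_{kj}$ denote the values at the end of step 3. Put $b_j=\sum_kb_{kj}$ and $X=\sum_jx_j$. Then

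$$L_j^+=e^{-\beta}(L_j+b_j),\qquad w_{kj}^+\ge e^{-\beta}(w_{kj}+b_{kj}). \tag{9}$$

We use the function

$$\rho(s)=\frac{1-(1+2s)^{-\mu}}{2\mu}.$$

It is concave and increasing, with $\rho(0)=0$ and $\rho'(s)=(1+2s)^{-(\mu+1)}$.

### 4.1 Preliminaries

**LEMMA 4.1.** *If $y$ is feasible, the loop of agent $k$ ends after $O(\frac\Delta\epsilon\ln\frac{\Delta W}\epsilon)$ passes. At its end,*

$$A_i\pi_k\le\theta^2\quad\text{for all } i\in B_k, \tag{10}$$

$$\sum_{i\in B_k}u_i\le\sum_{j\sim k}x_jw_{kj}\,\rho(b_{kj}/w_{kj}). \tag{11}$$

PROOF. As $u_i$ grows, $A_i\pi_k$ decreases continuously to zero, so each pass is well defined. The numbers $\pi_{kj}$ never increase, and they start at $x_j\le\theta^{\mu+1}$.

Call $j$ *small* if $\pi_{kj}\le\epsilon/(2\Delta W)$ at the start of a pass. The small coordinates contribute at most $\epsilon/2$ to $A_i\pi_k$. The others therefore contribute more than $1+\epsilon/2$ before the pass and at most $1$ after it. So one of them falls by a factor of at least $1+\epsilon/2$. This can happen $O(\frac1\epsilon\ln\frac{\Delta W}\epsilon)$ times per coordinate, which bounds the number of passes.

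The stopping condition gives (10), even with $\theta$ in place of $\theta^2$. Both sides of (11) start at zero. While $u_i$ is being raised, the left side has derivative $1$ and the right side has derivative $A_i\pi_k\ge1$. $\square$

The rest of the proof uses only (10) and (11). Both remain true if each agent runs its loop with estimates in $[x_j/\theta,\,x_j]$ in place of $x_j$. So it is enough to read $L_j$ with a relative error that is a small constant times $\epsilon/\mu$.

**LEMMA 4.2.** *If $y$ is feasible, then so is $y^+$.*

PROOF. By (9), we need $L_j+b_j\ge e^\beta$. We may assume $1\le L_j<e^\beta$. For each $k\sim j$, some row in $B_k$ has $A_{ij}\ge1$, so (10) gives $\pi_{kj}\le\theta^2$. By the definitions of $\pi_{kj}$ and $x_j$,

$$\frac{2b_{kj}}{w_{kj}}\ge\ln\Big(1+\frac{2b_{kj}}{w_{kj}}\Big)\ge\Big(1-\frac2{\mu+1}\Big)\ln\theta-\beta\ge\frac\epsilon2 .$$

Thus $b_{kj}\ge\epsilon z_{kj}/4$ for all $k\sim j$, and $L_j+b_j\ge1+\epsilon/4\ge e^\beta$. $\square$

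### 4.2 The potential

Define

$$\phi(L)=\frac\theta\mu\Big(\frac\theta L\Big)^{\mu},\qquad\Psi=\mathbb 1\cdot y+\sum_j\phi(L_j).$$

Note that $\phi(L_j)=x_jL_j/\mu$.

**LEMMA 4.3 (POTENTIAL DRIFT).** *In every round, $\Psi^+\le e^{-\beta}\Psi+\beta\theta^4(X+\epsilon\,\mathrm{OPT})$.*

PROOF. Fix $j$. By feasibility, $\sum_kw_{kj}\le L_j+1\le2L_j$. Apply Jensen's inequality to $\rho$ with weights $w_{kj}/(2L_j)$, placing any remaining weight at $0$. This gives

$$x_j\sum_kw_{kj}\,\rho\Big(\frac{b_{kj}}{w_{kj}}\Big)\le2x_jL_j\,\rho\Big(\frac{b_j}{2L_j}\Big)=\phi(L_j)-\phi(L_j+b_j).$$

Let $F=\sum_j\phi(L_j)$ and $F'=\sum_j\phi(L_j+b_j)\le F$. Summing (11) over the agents gives $\mathbb 1\cdot u\le F-F'$. Hence

$$\Psi^+=e^{-\beta}(\mathbb 1\cdot y+\mathbb 1\cdot u)+e^{\mu\beta}F'\le e^{-\beta}\Psi+(e^{\mu\beta}-e^{-\beta})F'.$$

The last term is at most $(\mu+1)\beta e^{\mu\beta}F\le\beta\theta^2\sum_jx_jL_j$.

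If $L_j\le\theta^2$, then $x_jL_j\le\theta^2x_j$. Otherwise $x_jL_j\le\theta^{1-\mu}$. By (8), $\sum_jx_jL_j\le\theta^2(X+\epsilon\,\mathrm{OPT})$. $\square$

### 4.3 Convergence of the dynamics

Lemma 4.3 pulls the potential down toward the total price $X$. It remains to show that $X$ is not much larger than $\mathrm{OPT}$ in an amortized sense.

Let $y^*$ be optimal for (2), with contributions $z^*_{kj}$ and coverages $L_j^*\ge1$. Put $\zeta_{kj}=z_{kj}^*/L_j^*$, so that $\zeta_{kj}\le z^*_{kj}$ and $\sum_k\zeta_{kj}=1$. Define

$$\ell(w)=\max\{0,\ln(9/w)\},\qquad\Gamma=\sum_{k,j}\zeta_{kj}\,x_j\,\ell(w_{kj}).$$

Since $w_{kj}\ge1/D$, we have $0\le\ell(w_{kj})\le\Lambda$ and $0\le\Gamma\le\Lambda X$.

**LEMMA 4.4.** *In every round, $(1-\epsilon)X\le\theta^3\,\mathrm{OPT}+\nu\,(e^{-\beta}\Gamma-\Gamma^+)$.*

PROOF. Multiplying (10) by $y_i^*$ and summing over all rows gives

$$\sum_{k,j}\zeta_{kj}\pi_{kj}\le\sum_{k,j}z^*_{kj}\pi_{kj}\le\theta^2\,\mathrm{OPT}. \tag{12}$$

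Next fix $k\sim j$, and write $w=w_{kj}$ and $b=b_{kj}$. We claim that

$$x_j-\pi_{kj}\le\theta^{-\mu}+\nu x_j\big(\ell(w)-\ell(w+b)\big). \tag{13}$$

If $L_j>2$, this holds because $x_j\le\theta^{-\mu}$ and $\ell$ is non-increasing. So assume $L_j\le2$, which gives $w\le3$. If $w+b>9$, then $\ell(w)-\ell(w+b)\ge\ln3>1$, and (13) holds again. If $w+b\le9$, we use $1+2s\le(1+s)^2$:

$$\frac{\pi_{kj}}{x_j}\ge\Big(1+\frac bw\Big)^{-\nu}\ge1-\nu\ln\Big(1+\frac bw\Big)=1-\nu\big(\ell(w)-\ell(w+b)\big).$$

This proves (13).

By (9), $\ell(w+b)\ge\ell(w_{kj}^+)-\beta$. Multiply (13) by $\zeta_{kj}$, sum over all pairs, and use (12) and (8):

$$X\le(\theta^2+\epsilon)\mathrm{OPT}+\nu\beta X+\nu(\Gamma-\Gamma'),\qquad\text{where }\Gamma'=\sum_{k,j}\zeta_{kj}\,x_j\,\ell(w^+_{kj}).$$

Prices can rise only through the decay. Indeed, (9) gives $x_j^+\le e^{(\mu+1)\beta}x_j\le(1+\nu\beta)x_j$. Hence $\Gamma^+\le\Gamma'+\nu\beta\Lambda X$. We also have $\Gamma\le e^{-\beta}\Gamma+\beta\Lambda X$. Substituting both,

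$$X\le\theta^3\,\mathrm{OPT}+\nu(e^{-\beta}\Gamma-\Gamma^+)+\nu\beta(1+\Lambda+\nu\Lambda)X.$$

The last coefficient is at most $2\nu^2\Lambda\beta=\epsilon$. $\square$

PROOF OF THEOREM 2.2. Feasibility and the oracle bound follow from Lemmas 4.1 and 4.2 by induction on the rounds. Let

$$\Xi=\Psi+\frac{\beta\nu\theta^4}{1-\epsilon}\,\Gamma\ \ge\ \mathbb 1\cdot y.$$

Lemmas 4.3 and 4.4, together with $1/(1-\epsilon)\le\theta^2$, give

$$\Xi^+\le e^{-\beta}\,\Xi+\beta\theta^4(\theta^5+\epsilon)\mathrm{OPT}\le e^{-\beta}\,\Xi+\beta\theta^{10}\,\mathrm{OPT}.$$

Since $\beta/(1-e^{-\beta})\le e^\beta\le\theta$, after $t$ rounds we have

$$\Xi(t)\le e^{-\beta t}\,\Xi(0)+\theta^{11}\,\mathrm{OPT}.$$

At the start, $x_j$ and $\phi(L_j)$ are at most $\theta^{\mu+1}$. The coefficient of $\Gamma$ in $\Xi$ is at most $1/\Lambda$. So by (3),

$$\Xi(0)\le\gamma\,\mathrm{OPT}+2n\theta^{\mu+1}\le\big(\gamma+(\Delta W/\epsilon)^3\big)\mathrm{OPT}.$$

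Therefore, for all $t\ge\beta^{-1}\ln\big((\gamma+(\Delta W/\epsilon)^3)/\epsilon\big)$,

$$\mathbb 1\cdot y(t)\le(\epsilon+\theta^{11})\mathrm{OPT}\le\theta^{12}\,\mathrm{OPT}\le(1+16\epsilon)\mathrm{OPT}.$$

Substituting the value of $\beta$ gives the stated number of rounds. $\square$

## 5. PROOF OF THEOREM 2.3

We use the round elimination method of Alon, Nisan, Raz and Weinstein [2]; see also Assadi [3]. One important subinstance is hidden among many decoys, and no single player can recognize it. In our construction all the decoys share the same rows. Each additional round therefore costs only an additive increase in $m$, and this makes the bound polynomial.

### 5.1 The instances

Fix integers $K,d\ge1$. A *tree of height $0$* is an element of $[K]$. A *tree of height $t\ge1$* consists of a labeling $\ell:[d]\times\{0,1\}\to[K]$ and a tree $X_\tau$ of height $t-1$ for each $\tau\in\{0,1\}^d$.

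Each tree defines a list of columns, which we describe as sets of rows.

- A tree $X$ of height $0$ has the single column $\{(0,X)\}$.
- A tree of height $t\ge1$ has the column $S\cup\{(t,s,\ell(s,\tau_s)):s\in[d]\}$ for every $\tau$ and every column $S$ of $X_\tau$.

Player $k\in[K]$ holds a tree $X^k$ of height $t$. The resulting matrix has $K(td+1)$ rows and $K2^{td}$ columns.

We define a distribution $\mathcal D_t$ on tuples $(\omega,X^1,\dots,X^K)$, where $\omega$ is a bit. In $\mathcal D_0$, the bit $\omega$ is uniform. If $\omega=1$, the $X^k$ form a uniform permutation of $[K]$. If $\omega=0$, they all equal one uniform element of $[K]$.

For $t\ge1$, draw a uniform $\sigma\in\{0,1\}^d$, and then make the following choices independently.

1. For each $s\in[d]$, the labels $(\ell^k(s,\sigma_s))_{k}$ form a uniform permutation of $[K]$.
2. For each $s\in[d]$, the labels $(\ell^k(s,1-\sigma_s))_k$ all equal one uniform element $e_s\in[K]$.
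3. The tuple $(\omega,X^1_\sigma,\dots,X^K_\sigma)$ is drawn from $\mathcal D_{t-1}$.
4. Each subtree $X^k_\tau$ with $\tau\ne\sigma$ is uniform.

By induction on $t$, each single tree $X^k$ is uniform, even conditioned on $\sigma$.

**LEMMA 5.1.** *Under $\mathcal D_t$, we have $\mathrm{OPT}\ge K$ if $\omega=1$, and $\mathrm{OPT}\le td+1$ if $\omega=0$.*

PROOF. If $\omega=1$, the players have pairwise disjoint columns, one each. To see this, take such columns in the subtrees $X^k_\sigma$ by induction, and extend them with $\tau=\sigma$. Choice 1 keeps them disjoint. This gives a solution of (1) of value $K$.

If $\omega=0$, some $td+1$ rows meet every column. The $d$ rows $(t,s,e_s)$ meet all columns with $\tau\ne\sigma$, and induction handles those with $\tau=\sigma$. This gives a solution of (2) of cost $td+1$. Both base cases are immediate, and the two programs have the same optimum. $\square$

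### 5.2 Eliminating a round

**LEMMA 5.2.** *Under $\mathcal D_t$, after $t$ rounds with $C$-bit messages, any function of the blackboard equals $\omega$ with probability at most $\frac12+t\sqrt{KC2^{-d}}$.*

PROOF. The case $t=0$ is clear. Let $t\ge1$. By averaging, we may assume the protocol is deterministic. Let $M=(M^1,\dots,M^K)$ be the first-round messages, and put

$$Y=(\omega,X^1_\sigma,\dots,X^K_\sigma),\qquad Z=(\sigma,\ell^1,\dots,\ell^K).$$

The variables $Y$ and $Z$ are independent. Given $(Y,Z)$, the trees $X^k$ are independent, and the law of $X^k$ depends only on $(\sigma,\ell^k,X^k_\sigma)$. Therefore

$$H(M\mid Y,Z)=\sum_kH(M^k\mid\sigma,\ell^k,X^k_\sigma),\qquad H(M\mid Z)\le\sum_kH(M^k\mid\sigma,\ell^k).$$

Subtracting,

$$I(Y;M,Z)=I(Y;M\mid Z)\le\sum_kI(M^k;X^k_\sigma\mid\sigma,\ell^k).$$

The tree $X^k$ is independent of $\sigma$, and its subtrees are independent given $\ell^k$. Hence

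$$I(M^k;X^k_\sigma\mid\sigma,\ell^k)=2^{-d}\sum_\tau I(M^k;X^k_\tau\mid\ell^k)\le2^{-d}H(M^k)\le C2^{-d}.$$

By Pinsker's inequality, the joint law of $Y$ and $(M,Z)$ is within total variation distance $\sqrt{KC2^{-d}}$ of the product of their laws.

We now build a $(t-1)$-round protocol for an instance $Y\sim\mathcal D_{t-1}$. The players draw $(M,Z)$ from its marginal law using public coins. Player $k$ uses its input as $X^k_\sigma$. It privately draws the rest of $X^k$ from the conditional law given $(\sigma,\ell^k,X^k_\sigma,M^k)$, or arbitrarily if that event has probability zero. The players then run the original protocol from its second round.

Each $M^k$ is a function of $X^k$ alone. So under $\mathcal D_t$, conditioned on $(Y,Z,M)$, the trees are independent and have exactly the laws just used. The success probability therefore drops by at most $\sqrt{KC2^{-d}}$, and the induction hypothesis completes the proof. $\square$

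PROOF OF THEOREM 2.3. Let $t$ be large, and set

$$d=(3c+6)\lceil\log_2t\rceil,\qquad K=\lceil\alpha(td+3)\rceil,\qquad m=K(td+1),\qquad C=m^c .$$

Then $K\le m\le t^3$, so $t^2KC2^{-d}\le1/t\le1/100$. By Lemma 5.2, no $t$-round protocol determines $\omega$ with probability above $0.6$.

Suppose that $t-1$ rounds suffice to find an $\alpha$-approximate solution of (1) with probability $2/3$. In one more round, each player announces the sum of its variables, rounded down to a multiple of $1/K$. This takes $O(\ln m)$ bits. By Lemma 5.1, whenever the protocol succeeds, the announced total is at least $K/\alpha-1\ge td+2$ if $\omega=1$, and at most $td+1$ if $\omega=0$. This determines $\omega$ with probability $2/3$, a contradiction.

An $\alpha$-approximate solution of (2) also determines $\omega$. Its cost is at least $K$ if $\omega=1$, and at most $\alpha(td+1)<K$ if $\omega=0$.

Finally, $m=\Theta(t^2d^2)$ and $d=\Theta(\ln m)$. So $t=\Theta(\sqrt m/\ln m)$, $K=\Theta(\sqrt m)$, and there are $K2^{td}=2^{\Theta(\sqrt m)}$ columns. $\square$

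## 6. CONCLUSIONS

The question of [5] about implicit programs has two different answers. Covering variables and packing constraints can be grouped into arbitrarily large blocks, and synchronous stateless agents still converge in a number of rounds polylogarithmic in the block degrees and the width. For packing variables and covering constraints this fails in general, even with memory, as long as messages have polynomial size.

We leave three questions open.

1. Can the $\epsilon^{-3}$ in Theorem 2.2 be lowered for arbitrary blocks?
2. Do algorithms for implicit rows converge as quickly under asynchronous schedules?
3. Can the dependence on path length be removed for stateless multi-commodity flow when every path of a given graph is allowed? Theorem 2.3 does not settle this case, because its players hold private lists of columns with exponentially long descriptions.
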